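# A short proof of the convergence rate for truncated estimation in functional generalized linear regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a truncated functional generalized linear model, a predictor curve acts on a scalar response only through an initial segment of its domain. Liu, Divani and Petersen (2022) estimated the coefficient function by penalized B-splines with an adaptive nested group lasso penalty, and their main theorem gives a convergence rate in prediction norm. A short, self-contained proof of that theorem is given under its original assumptions: a canonical link, a bounded predictor, a smooth coefficient function, and rate conditions on the knots, eigenvalues, weights and tuning parameters. One deterministic lemma yields existence, uniqueness and the rate for the population, preliminary and final minimizers. All stochastic errors are controlled by the variance of a sample mean. As a by-product, the published conditions for consistency of the truncation point are shown to be incompatible, and consistency is proved for a different range of tuning parameters.

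*Keywords:* Functional data analysis; Functional generalized linear models; Penalized B-splines; Nested group lasso; Convexity

## 1. Introduction

Regression of a binary, count or continuous outcome on a curve is commonly carried out with the functional generalized linear model (James, 2002; Müller and Stadtmüller, 2005). Under the canonical link, a response $Y$ given a predictor $X\in L^2[0,T]$ has density

$$
c(y)\exp\left\{\frac{y\theta_0-b(\theta_0)}{a(\phi)}\right\},\qquad \theta_0=\alpha_0+\int_0^T\beta_0(t)X(t)\,\mathrm dt, \tag{1}
$$

where $a$, $b$, $c$ and $\phi$ are known, so that $\mathrm E(Y|X)=b'(\theta_0)$. The model is called truncated if $\beta_0$ vanishes on $(\delta_0,T]$ for some unknown $\delta_0\in(0,T)$.

Without truncation, penalized spline estimators were analyzed by Cardot et al. (2003) for linear regression and by Cardot and Sarda (2005) for generalized responses. Huang and Su (2021) developed a general theory of penalized spline likelihoods, with separate theorems for approximation and estimation error. For truncated linear models, Hall and Hooker (2016) penalized the truncation point itself, and Guan et al. (2020) used a nonconvex nested group bridge penalty. Liu et al. (2022) treated model (1) with a convex nested group lasso penalty. Their main result, Theorem 1, shows that the estimator exists, is unique and converges at an explicit rate.

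Any proof of that theorem meets two obstacles. The likelihood need not be uniformly strongly convex, since $b''$ may approach zero. In addition, the penalty weights are random and become very large near $\delta_0$. In this paper, we handle both with one lemma, based on a lower bound for the likelihood that is quadratic near a reference point and linear far from it. The bound holds on the whole spline space, so no preliminary consistency argument is needed. The proof also needs no third derivative of $b$, no inverse or eigenvalue analysis of a penalized Hessian, no exponential inequality and no subgradient of the penalty. The required spline approximation is proved directly from Taylor's formula.

Several ingredients have well-known sources. The use of convexity to locate minimizers goes back at least to the arguments collected by Hjort and Pollard (1993); see also van de Geer (2007). Quadratic-linear lower bounds appear in Bach (2010) and Loh and Wainwright (2015). Our spline is a version of the quasi-interpolant of de Boor and Fix (1973), and Hilbert space variance bounds are standard in functional data analysis (Bosq, 2000). From Liu et al. (2022) we keep the two reference points, a population minimizer and a truncated spline; the latter device also occurs in Guan et al. (2020).

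The only earlier proof of the theorem known to us is that of Liu et al. (2022), who describe it as a convexity argument partly modeled on Cardot et al. (2003). It appears in a supplement that we were unable to consult, so we make no line-by-line comparison. None of its results is used here.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the entire proof of the main theorem. Appendix B, which that proof does not need, concerns the truncation point.

## 2. Methodology

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent copies of $(X,Y)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,T]$, and $\|\cdot\|_2$ for the Euclidean norm.

Let $S_{q,k}$ be the space of splines of fixed order $q$ with interior knots $t_j=jT/(k+1)$, $1\le j\le k$. Set $t_j=0$ for $j\le0$ and $t_j=T$ for $j>k$. The B-spline basis is $\Phi=(\phi_1,\ldots,\phi_{q+k})^\intercal$, where $\phi_l$ has support $[t_{l-q},t_l]$. We identify $\beta=\Phi^\intercal\boldsymbol\eta$ with $\boldsymbol\eta$.

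For fixed $m\le q-1$, the preliminary estimator $(\bar\alpha,\bar{\boldsymbol\eta})$ minimizes

$$
l_S(\alpha,\beta)=\frac1n\sum_{i=1}^n\{b(\theta_i)-Y_i\theta_i\}+\frac12\lambda_s\|\beta^{(m)}\|^2,\qquad \theta_i=\alpha+\langle\beta,X_i\rangle, \tag{2}
$$

over $\mathbb R\times S_{q,k}$. With the nested groups $\mathcal G_j=\{j+1,\ldots,q+k\}$, the estimator $(\hat\alpha,\hat{\boldsymbol\eta})$ of Liu et al. (2022) minimizes

$$
Q_V=l_S+\lambda_tP_T,\qquad P_T(\boldsymbol\eta)=\sum_{j=0}^k\hat w_j\|\boldsymbol\eta_{\mathcal G_j}\|_2,\qquad \hat w_j=\|\bar{\boldsymbol\eta}_{\mathcal G_j}\|_2^{-2}. \tag{3}
$$

The tuning parameters $\lambda_s$ and $\lambda_t$ are positive and nonrandom. An infinite weight forces its group to vanish, with the convention $\infty\cdot0=0$. Finally, $\hat\beta=\Phi^\intercal\hat{\boldsymbol\eta}$, and $\hat\delta$ is the first of $t_0,\ldots,t_{k+1}$ beyond which $\hat\beta$ vanishes.

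## 3. Asymptotic properties

Errors are measured in the prediction norm $\|\beta\|_X^2=\mathrm E\langle\beta,X\rangle^2=\langle\Gamma\beta,\beta\rangle$, where $\Gamma$ is the second moment operator of $X$. Let $\rho_k$ be the least eigenvalue of the matrix with entries $\langle\Gamma\phi_j,\phi_l\rangle$. Let $(\tilde\alpha,\tilde\beta)$, with $\tilde\beta=\Phi^\intercal\tilde{\boldsymbol\eta}$, minimize $L_S=\mathrm E\,l_S$ over $\mathbb R\times S_{q,k}$. Define $j_0$ by $t_{j_0}\le\delta_0<t_{j_0+1}$, and put

$$
j_{0k}=j_0+\lceil q/2\rceil,\qquad \tilde w_j=\|\tilde{\boldsymbol\eta}_{\mathcal G_j}\|_2^{-2},\qquad \upsilon_k=\sum_{j=1}^{j_{0k}-1}\tilde w_j,
$$

$$
a_{n1}=\{\lambda_s+\lambda_sk^{2(m-p)}+k^{-2p}\}^{1/2},\qquad a_{n2}=(nk\rho_k)^{-1/2},\qquad a_n=a_{n1}+a_{n2}.
$$

The assumptions are those of Liu et al. (2022).

- **(A1)** $b\in C^3(\mathbb R)$, $b''>0$ and $\mathrm E\{b''(\theta_0)X\}=0$.
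- **(A2)** $\|X\|$ is almost surely bounded by a constant, and zero is not an eigenvalue of $\Gamma$.
- **(A3)** For an integer $p'$ and some $\nu\in[0,1]$, $\beta_0^{(p')}$ exists and is Hölder with exponent $\nu$, where $p=p'+\nu\le q-1$. Also, $\beta_0$ has a square integrable $m$-th derivative in the Sobolev sense.
- **(A4)** As $n\to\infty$, we have $k\to\infty$, $k^{2p+1}\rho_k\to\infty$ and $\lambda_s=o(k\rho_k)=o(1)$.
- **(A5)** $\tilde w_{j_{0k}-1}\rho_k^{-1}a_{n2}=o(1)$ and $\lambda_t=O(\rho_k^{1/2}\upsilon_k^{-1}a_n)$.

The rate conditions are easier to read in terms of

$$
\tau_k=(k\rho_k)^{1/2},\qquad a_{n0}=(\lambda_s+k^{-2p})^{1/2},\qquad \gamma_n=\lambda_t\upsilon_k\rho_k^{-1/2}.
$$

The likelihood is uniformly curved within prediction distance $\tau_k$ of the reference points. Assumption (A4) makes the bias $a_{n0}$ negligible relative to this radius, and the first condition of (A5) will do the same for the noise $a_{n2}$. The second condition of (A5) says that $\gamma_n=O(a_n)$.

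**Theorem 1** (Liu et al., 2022, Theorem 1). *Under (A1)–(A4),*

$$
|\tilde\alpha-\alpha_0|+\|\tilde\beta-\beta_0\|_X=O(a_{n1}). \tag{4}
$$

*Under (A1)–(A5), $Q_V$ has exactly one minimizer with probability tending to one, and*

$$
|\hat\alpha-\alpha_0|+\|\hat\beta-\beta_0\|_X=O_p(a_{n1}+a_{n2}). \tag{5}
$$

The proof gives slightly more. In (4), $a_{n1}$ can be replaced by $a_{n0}\le a_{n1}$. Under (A1)–(A4) and only the first condition of (A5), the left side of (5) is $O_p(a_{n0}+a_{n2}+\gamma_n)$ for every sequence $\lambda_t$.

We turn to the truncation point, taking $\delta_0$ to be the smallest point beyond which $\beta_0$ vanishes. Theorem 2 of Liu et al. (2022) asserts that $P(\hat\delta<\delta_0-\epsilon)\to0$ under (A1)–(A5). It also asserts that $P(\hat\delta>t_{j_{0k}})\to0$ if one adds

- **(A6)** $\rho_k^{-1}k^{-1/2}\upsilon_k^{-1}a_n=o(1)$ and $\lambda_t\rho_k^{3/2}k^{1/2}a_n^{-3}\to\infty$.

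As printed, the second assertion is vacuously true and the first needs a restriction.

**Proposition 1.**

1. *Assumptions (A1)–(A6) cannot all hold.*
2. *There is an example with $m>p$ in which (A1)–(A5) hold and $P(\hat\beta\equiv0)\to1$.*

The example exploits the fact that (A3) allows $p$ to understate the smoothness of $\beta_0$. Neither part affects Theorem 1. The intended conclusion can be recovered by replacing (A5) and (A6) with

- **(A6′)** $\lambda_s=O(k^{-2m})$, $\rho_k^{-1}a_n^2=o(k^{1/2}\lambda_t)$ and $k^{1/2}\lambda_t=o(\tau_k^3)$.

**Theorem 2.** *Assume (A1)–(A4), and fix $\epsilon\in(0,\delta_0)$.*

1. *If (A5) holds and $\gamma_n=o(\tau_k)$, then $P(\hat\delta<\delta_0-\epsilon)\to0$. The condition on $\gamma_n$ is automatic when $m\le p$.*
2. *If (A6′) holds, then $P(\delta_0-\epsilon\le\hat\delta\le t_{j_{0k}})\to1$. In particular, $\hat\delta\to\delta_0$ in probability.*

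Condition (A6′) can be met. Suppose that $p>3$ and that $k^3\rho_k$ is bounded away from zero, as it is for the predictor constructed in Appendix B. Then $k=\lceil\log n\rceil$, $\lambda_s=k^{-2\max(m,p)}$ and $\lambda_t=k^{-p-1/2}$ satisfy both (A4) and (A6′).

## 4. Discussion

We have obtained the rate of Liu et al. (2022) from three applications of one convexity lemma. The proof uses the conditional law of $Y$ only through $\mathrm E(Y|X)=b'(\theta_0)$ and $\mathrm EY^2<\infty$, and it uses only two continuous derivatives of $b$. It therefore also covers overdispersed responses with a correctly specified mean. As in the original theorem, the link is canonical and the curves are fully observed. We do not claim that the rate, or the range in (A6′), is optimal.

## Appendix A. Proof of Theorem 1

Assume (A1)–(A4). The symbols $\lesssim$ and $\asymp$ hide positive nonrandom constants that do not depend on $n$ or $k$, and $x\wedge y=\min(x,y)$. Write $\tau=\tau_k$ and $J=j_{0k}$, and take $n$ large enough that $2\le J\le k$.

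### A.1. Preliminaries

*Splines.* We quote one fact (de Boor, 2001, Chapter IX). On $I_i=(t_i,t_{i+1})$, $0\le i\le k$, the only nonzero B-splines are $\phi_{i+1},\ldots,\phi_{i+q}$, and they form a basis of the polynomials of degree less than $q$. Because the knots are equally spaced, only finitely many such bases occur once $I_i$ is rescaled to $(0,1)$. Equivalence of norms in dimension $q$ therefore gives, for $\beta=\Phi^\intercal\boldsymbol\eta$ and $0\le r<q$,

$$
\max_{i<l\le i+q}|\eta_l|\asymp\sup_{I_i}|\beta|\asymp k^{1/2}\|\beta\|_{L^2(I_i)},\qquad \sup_{I_i}|\beta^{(r)}|\lesssim k^r\sup_{I_i}|\beta|. \tag{6}
$$

Summing squares over $i$ yields $\|\boldsymbol\eta\|_2\asymp k^{1/2}\|\beta\|$.

*Norms.* Regard $u=(\alpha,\beta)$ and $Z=(1,X)$ as elements of the Hilbert space $\mathbb R\times L^2[0,T]$. The symbols $u_0,\tilde u,\bar u,\hat u$ denote the corresponding pairs. Put $\mathcal V=\mathbb R\times S_{q,k}$ and $\|u\|_Z^2=\mathrm E\langle u,Z\rangle^2$. The variable $b''(\theta_0)$ lies between two positive constants, and (A1) removes the cross term in

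$$
\|u\|_Z^2\asymp\mathrm E\{b''(\theta_0)(\alpha+\langle\beta,X\rangle)^2\}\asymp\alpha^2+\|\beta\|_X^2. \tag{7}
$$

For splines, $\rho_k\|\boldsymbol\eta\|_2^2\le\|\beta\|_X^2\lesssim\|\beta\|^2\asymp k^{-1}\|\boldsymbol\eta\|_2^2$. Hence $\tau\lesssim1$ and

$$
\|\boldsymbol\eta\|_2\lesssim\rho_k^{-1/2}\|u\|_Z,\qquad \|u\|\lesssim\tau^{-1}\|u\|_Z,\qquad u\in\mathcal V. \tag{8}
$$

*Sampling error.* Let $L(u)=\mathrm E\{b(\langle u,Z\rangle)-Y\langle u,Z\rangle\}$, and define $L_n$ in the same way using the sample average $\mathrm E_n$. With $P_S(u)=\frac12\lambda_s\|\beta^{(m)}\|^2$, we have $L_S=L+P_S$ and $l_S=L_n+P_S$.

A square integrable random element $W$ of a separable Hilbert space satisfies $\mathrm E\|\mathrm E_nW-\mathrm EW\|^2\le n^{-1}\mathrm E\|W\|^2$. Apply this to $W=\{b'(\langle u,Z\rangle)-Y\}Z$, where $u$ is any bounded nonrandom sequence, and to $W=Z\otimes Z$ in the Hilbert–Schmidt norm. Both second moments are bounded, because $\|Z\|$ and the conditional mean and variance of $Y$ are bounded. By (8) and $a_{n2}=n^{-1/2}/\tau$, uniformly in $h\in\mathcal V$,

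$$
|\langle\nabla L_n(u)-\nabla L(u),h\rangle|\le O_p(a_{n2})\|h\|_Z, \tag{9}
$$

$$
\big|\mathrm E_n\langle h,Z\rangle^2-\|h\|_Z^2\big|\le O_p(a_{n2}/\tau)\|h\|_Z^2. \tag{10}
$$

Let $\Omega_n$ be the event that $\mathrm E_n\langle h,Z\rangle^2\ge\frac12\|h\|_Z^2$ for all $h\in\mathcal V$. By (10), $P(\Omega_n)\to1$ whenever $a_{n2}=o(\tau)$.

### A.2. Two lemmas

**Lemma 1.** *There is a spline $\beta^*=\Phi^\intercal\boldsymbol\eta^*$ with $\|\beta^*-\beta_0\|\lesssim k^{-p}$, $\|\beta^{*(m)}\|\lesssim1$, and $\eta_l^*=0$ for all $l\ge J$.*

*Proof.* Let $\pi_l$ be the Taylor polynomial of $\beta_0$ at $t_l$ of degree $\max(p',m-1)<q$. Define $\eta_l^*$ to be the $l$-th B-spline coefficient of $\pi_l$. If $l\ge J$, then $t_l>\delta_0$, so $\pi_l=0$ and $\eta_l^*=0$.

For $i<l\le i+q$, Taylor's formula gives $\sup_{I_i}|\beta_0-\pi_l|\lesssim e_i$, where

$$
e_i=\begin{cases}k^{-p},&m\le p',\\ k^{1/2-m}\|\beta_0^{(m)}\|_{L^2[t_i,t_{i+q}]},&m>p'.\end{cases}
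$$

The second case uses the integral remainder and the Cauchy–Schwarz inequality, and there $m\ge p$. In both cases $k^{-1}\sum_ie_i^2\lesssim k^{-2\max(m,p)}$.

For the same indices, the $l$-th coefficient of $\beta^*-\pi_{i+1}$ equals that of $\pi_l-\pi_{i+1}$, which is $O(e_i)$ by (6). Applying (6) again shows that, on $I_i$,

$$
|\beta^*-\pi_{i+1}|\lesssim e_i,\qquad |\beta^{*(m)}-\pi_{i+1}^{(m)}|\lesssim k^me_i.
$$

The derivatives $\pi_{i+1}^{(m)}$ are uniformly bounded. Thus $|\beta^*-\beta_0|\lesssim e_i$ and $|\beta^{*(m)}|\lesssim1+k^me_i$ on $I_i$. Square, integrate and sum over $i$. ∎

**Lemma 2.** *For each $R>0$ there is a constant $A$, independent of $n$ and the sample, with the following property. Let $\ell=L$, or let $\ell=L_n$ on the event $\Omega_n$. Let $G:\mathcal V\to[0,\infty]$ be convex, lower semicontinuous, and finite at a point $u^\circ\in\mathcal V$ with $\|u^\circ\|\le R$. Suppose that $0\le\varepsilon\le\tau/A$, $\gamma\ge0$, and, for all $h\in\mathcal V$,*

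$$
\langle\nabla\ell(u^\circ),h\rangle+G(u^\circ+h)-G(u^\circ)\ge-\varepsilon^2-\varepsilon\|h\|_Z-\gamma(\|h\|_Z\wedge\tau). \tag{11}
$$

*Then $\ell+G$ has a unique minimizer $u$ over $\mathcal V$, and $\|u-u^\circ\|_Z\le A(\varepsilon+\gamma)$.*

*Proof.* For $\theta$ in a fixed bounded interval, there is $c_1>0$ such that

$$
b(\theta+s)-b(\theta)-b'(\theta)s\ge\frac{c_1s^2}{\max(1,|s|)},\qquad s\in\mathbb R.
$$

For $|s|\le1$ this holds because $b''$ is positive and continuous. It extends to $|s|>1$ because the left side is convex in $s$ and vanishes at zero.

Take $\theta=\langle u^\circ,Z\rangle$ and $s=\langle h,Z\rangle$, and write $d=\|h\|_Z$. By (8), $|s|\lesssim d/\tau$. Averaging under $\mathrm E$, or under $\mathrm E_n$ on $\Omega_n$, gives a constant $c_2>0$ with

$$
\ell(u^\circ+h)-\ell(u^\circ)-\langle\nabla\ell(u^\circ),h\rangle\ge c_2\,d\,(d\wedge\tau),\qquad h\in\mathcal V. \tag{12}
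$$

Set $A=\max(1,4/c_2)$, and suppose that $d>A(\varepsilon+\gamma)$. Then $\varepsilon\le(d\wedge\tau)/A$ and $\gamma\le d/A$. Each of the three terms subtracted in (11) is therefore at most $c_2d(d\wedge\tau)/4$. Adding (11) and (12) shows that $(\ell+G)(u^\circ+h)>(\ell+G)(u^\circ)$.

By lower semicontinuity, the minimum is thus attained in the compact ball $d\le A(\varepsilon+\gamma)$. The minimizer is unique because $\ell$ is strictly convex on $\mathcal V$: we have $b''>0$, and $\langle h,Z\rangle^2$ has positive average for $h\ne0$. ∎

### A.3. Three applications of Lemma 2

Put $u^*=(\alpha_0,\beta^*)$. By Lemma 1, $\|u^*\|\lesssim1$ and $\|u^*-u_0\|_Z\lesssim k^{-p}$.

*Step 1: the population minimizer.* Since $\mathrm E(Y|X)=b'(\theta_0)$ and $b'$ is Lipschitz on bounded sets, Lemma 1 gives

$$
\begin{aligned}
|\langle\nabla L(u^*),h\rangle|&=\big|\mathrm E[\{b'(\langle u^*,Z\rangle)-b'(\theta_0)\}\langle h,Z\rangle]\big|\lesssim k^{-p}\|h\|_Z,\\
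P_S(u^*)-P_S(u^*+h)&\le P_S(u^*)\lesssim\lambda_s.
\end{aligned} \tag{13}
$$

Thus (11) holds for $(\ell,G,u^\circ)=(L,P_S,u^*)$ with $\gamma=0$ and $\varepsilon=O(a_{n0})$, which is $o(\tau)$ by (A4). Hence $\tilde u$ exists, is unique, and satisfies

$$
\|\tilde u-u^*\|_Z\lesssim a_{n0}. \tag{14}
$$

Together with (7), this proves (4). By (8), it also gives $\|\tilde u\|\lesssim1$.

*Step 2: the preliminary estimator and the weights.* Since $\|\tilde u\|\lesssim1$, we have $\tilde w_{J-1}\ge\|\tilde{\boldsymbol\eta}\|_2^{-2}\gtrsim k^{-1}$. The first condition of (A5) then gives $a_{n2}=o(\tau^2)$. Hence $a_{n2}=o(\tau)$ and $P(\Omega_n)\to1$.

Optimality of $\tilde u$ and convexity of $P_S$ imply

$$
\langle\nabla L(\tilde u),h\rangle+P_S(\tilde u+h)-P_S(\tilde u)\ge0,\qquad h\in\mathcal V.
$$

By (9), condition (11) holds for $(L_n,P_S,\tilde u)$ with $\gamma=0$ and $\varepsilon=O_p(a_{n2})=o_p(\tau)$. So $\bar u$ exists and is unique with probability tending to one, and

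$$
\|\bar u-\tilde u\|_Z=O_p(a_{n2}). \tag{15}
$$

By (8) and the first condition of (A5),

$$
\tilde w_{J-1}\|\bar{\boldsymbol\eta}-\tilde{\boldsymbol\eta}\|_2^2=O_p(\tilde w_{J-1}\rho_k^{-1}a_{n2}^2)=o_p(1).
$$

The groups are nested, so this one bound controls every $j<J$. With probability tending to one, $\|\bar{\boldsymbol\eta}-\tilde{\boldsymbol\eta}\|_2\le\frac12\|\tilde{\boldsymbol\eta}_{\mathcal G_j}\|_2$ for all such $j$, and hence $\hat w_j\le4\tilde w_j$. As $\tilde w_0\le\tilde w_1$, on that event

$$
\sum_{j=0}^{J-1}\hat w_j\le8\upsilon_k. \tag{16}
$$

*Step 3: the truncated estimator.* Work on the intersection of that event with $\Omega_n$, and let $\boldsymbol\eta$ be the coefficient vector of $u^*+h$. Groups with $j\ge J$ contribute nothing to $P_T(\boldsymbol\eta^*)$. Therefore

$$
\begin{aligned}
\lambda_t\{P_T(\boldsymbol\eta^*)-P_T(\boldsymbol\eta)\}
&\le\lambda_t\sum_{j=0}^{J-1}\hat w_j\big(\|\boldsymbol\eta^*_{\mathcal G_j}\|_2-\|\boldsymbol\eta_{\mathcal G_j}\|_2\big)\\
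&\le8\lambda_t\upsilon_k\big(\|\boldsymbol\eta-\boldsymbol\eta^*\|_2\wedge\|\boldsymbol\eta^*\|_2\big)
\lesssim\gamma_n(\|h\|_Z\wedge\tau).
\end{aligned}
$$

The last step uses (8) and $\|\boldsymbol\eta^*\|_2\lesssim k^{1/2}=\rho_k^{-1/2}\tau$.

Combined with (9) and (13), this verifies (11) for $(L_n,P_S+\lambda_tP_T,u^*)$ with $\varepsilon=O_p(a_{n0}+a_{n2})=o_p(\tau)$ and $\gamma=O(\gamma_n)$. Lemma 2 places no upper bound on $\gamma$. Thus $Q_V$ has a unique minimizer with probability tending to one, and

$$
\|\hat u-u^*\|_Z=O_p(a_{n0}+a_{n2}+\gamma_n). \tag{17}
$$

The second condition of (A5) gives $\gamma_n=O(a_n)$. Now (5) follows from (7) and $\|u^*-u_0\|_Z\lesssim k^{-p}$. ∎

## Appendix B. Proofs for the truncation point

### B.1. Proof of Proposition 1

*Part 1.* Lemma 1 gives $\boldsymbol\eta^*_{\mathcal G_{J-1}}=0$. By (8) and (14),

$$
\upsilon_k^{-1}\le\|\tilde{\boldsymbol\eta}_{\mathcal G_{J-1}}\|_2^2\le\|\tilde{\boldsymbol\eta}-\boldsymbol\eta^*\|_2^2\lesssim\rho_k^{-1}a_n^2.
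$$

Thus (A5) forces $\lambda_t\lesssim\rho_k^{-1/2}a_n^3$. It follows that $\lambda_t\rho_k^{3/2}k^{1/2}a_n^{-3}\lesssim\tau^2k^{-1/2}\to0$, contrary to (A6).

*Part 2.* Take $T=1$, $\alpha_0=0$ and Gaussian responses, with $b(\theta)=\theta^2/2$. Let $\beta_0\in C^\infty(\mathbb R)$ be positive on $(0,1/2)$ and zero elsewhere. Let $\psi_j\propto\cos(\pi jt)$, $j\ge0$, be the orthonormal cosine basis. With independent symmetric signs $\xi_j$, set

$$
X=\sum_{j\ge0}\big(1+\pi^2j^2+\mathbf 1_{\{j=1\}}\big)^{-1/2}\xi_j\psi_j.
$$

For continuous splines, the Cauchy–Schwarz inequality in this basis and (6) give

$$
\|\beta\|^2\lesssim\|\beta\|_X(\|\beta\|+\|\beta'\|)\lesssim k\|\beta\|_X\|\beta\|.
$$

Hence $\|\beta\|\lesssim k\|\beta\|_X$ and $\rho_k\gtrsim k^{-3}$. Choose

$$
p=2,\quad m=12,\quad q=16,\quad k=\lceil\log n\rceil,\quad\lambda_s=k^{-3},\quad\lambda_t=k.
$$

Then (A1)–(A4) hold.

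To check (A5), put $g=\beta_0^{(24)}-\beta_0^{(26)}+\pi^{24}\langle\beta_0,\psi_1\rangle\psi_1$. Comparing cosine coefficients shows that $\Gamma g=\beta_0^{(24)}$. On $[1/2,1]$, $g$ is a nonzero multiple of $\psi_1$. Integration by parts gives

$$
2L_S(\alpha,\beta)=\alpha^2+\|\beta-\beta_0+\lambda_sg\|_X^2+\lambda_s\|(\beta-\beta_0)^{(12)}\|^2+\text{constant}.
$$

Apply the construction of Lemma 1 to $\beta_0-\lambda_sg$, with smoothness exponent $15$. The resulting spline $\beta^\dagger$ has error $O(k^{-15})$, and its twelfth derivative has error $O(k^{-3})$. Comparing $L_S(\tilde u)$ with $L_S(0,\beta^\dagger)$ yields $\|\tilde\beta-\beta^\dagger\|_X\lesssim k^{-9/2}$. Therefore $\|\tilde\beta-\beta_0+\lambda_sg\|\lesssim k^{-7/2}$, and $\|\tilde\beta\|_{L^2[3/4,1]}\gtrsim k^{-3}$. By (6), $\tilde w_{J-1}\lesssim k^5$, so $\upsilon_k\lesssim k^6$. Since $a_{n1}\ge k^{17/2}$ and $a_{n2}\lesssim kn^{-1/2}$, both conditions of (A5) hold.

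At $(\alpha,\boldsymbol\eta)=(\mathrm E_nY,0)$, the derivative of $l_S$ in $\alpha$ is zero, and its gradient in $\boldsymbol\eta$ has norm $O_p(k^{-1/2})$. By Step 2, $\lambda_t\hat w_0=k/\|\bar{\boldsymbol\eta}\|_2^2\gtrsim1$ with probability tending to one. Convexity of $l_S$ then shows that this point minimizes $Q_V$ with probability tending to one. ∎

### B.2. Proof of Theorem 2

If $\hat\delta<\delta_0-\epsilon$, then $\|\hat\beta-\beta_0\|\ge\|\beta_0\|_{L^2[\delta_0-\epsilon,\delta_0]}>0$. In both parts, the lower bound on $\hat\delta$ therefore follows once $\|\hat u-u_0\|=o_p(1)$.

*Part 1.* This convergence follows from (8), (17) and Lemma 1, because $a_{n0}+a_{n2}+\gamma_n=o(\tau)$. If $m\le p$, then $a_{n1}\lesssim a_{n0}$, so (A5) already gives $\gamma_n=o(\tau)$.

*Part 2.* Condition (A6′) implies $a_n=o(\tau)$. The derivation of (15) used (A5) only to obtain $a_{n2}=o(\tau)$, so (15) remains valid. With (8) and (14), it gives

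$$
\|\bar u-u_0\|=o_p(1),\qquad \hat w_J^{-1}\le\|\bar{\boldsymbol\eta}-\boldsymbol\eta^*\|_2^2=O_p(\rho_k^{-1}a_n^2)=o_p(k^{1/2}\lambda_t). \tag{18}
$$

Work on $\Omega_n\cap\{\|\bar u-u_0\|\le1\}$. The gradient of $l_S$ on $\mathcal V$ vanishes at $\bar u$. By (6) and $\lambda_sk^{2m}=O(1)$, its Hessian is uniformly bounded on bounded subsets of $(\mathcal V,\|\cdot\|)$.

Put $\sigma=(k^{1/2}\lambda_t)^{1/3}=o(\tau)$. Form $u'$ from $\bar u$ by setting to zero every group with $\|\bar{\boldsymbol\eta}_{\mathcal G_j}\|_2\le k^{1/2}\sigma$. Nesting gives $\|u'-\bar u\|\lesssim\sigma$, and each remaining group contributes at most $k^{-1/2}\sigma^{-1}$ to $P_T$. Hence

$$
Q_V(u')-l_S(\bar u)\lesssim\sigma^2+\lambda_tk^{1/2}\sigma^{-1}=2\sigma^2.
$$

On the other hand, (12), convexity of $P_S$ and optimality of $\bar u$ give

$$
Q_V(\bar u+h)-l_S(\bar u)\ge c_2\|h\|_Z(\|h\|_Z\wedge\tau).
$$

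As in Lemma 2, $Q_V$ has a unique minimizer, and the last two displays show that $\|\hat u-\bar u\|_Z\lesssim\sigma$. By (8) and (18), $\|\hat u-u_0\|=o_p(1)$.

Finally, replace $\hat{\boldsymbol\eta}_{\mathcal G_J}$ by zero. This change stays within a bounded set, so it raises $l_S$ by at most $O(k^{-1/2})\|\hat{\boldsymbol\eta}_{\mathcal G_J}\|_2$. It lowers $\lambda_tP_T$ by at least $\lambda_t\hat w_J\|\hat{\boldsymbol\eta}_{\mathcal G_J}\|_2$. By (18), optimality forces $\hat{\boldsymbol\eta}_{\mathcal G_J}=0$ with probability tending to one. On that event, $\hat\delta\le t_J=\delta_0+O(k^{-1})$. ∎

## References

Bach, F., 2010. Self-concordant analysis for logistic regression. Electron. J. Stat. 4, 384–414.

Bosq, D., 2000. Linear Processes in Function Spaces. Springer, New York.

Cardot, H., Ferraty, F., Sarda, P., 2003. Spline estimators for the functional linear model. Stat. Sin. 13, 571–591.

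Cardot, H., Sarda, P., 2005. Estimation in generalized linear models for functional data via penalized likelihood. J. Multivar. Anal. 92, 24–41.

de Boor, C., 2001. A Practical Guide to Splines, revised ed. Springer, New York.

de Boor, C., Fix, G.J., 1973. Spline approximation by quasiinterpolants. J. Approx. Theory 8, 19–45.

Guan, T., Lin, Z., Cao, J., 2020. Estimating truncated functional linear models with a nested group bridge approach. J. Comput. Graph. Stat. 29, 620–628.

Hall, P., Hooker, G., 2016. Truncated linear models for functional data. J. R. Stat. Soc. B 78, 637–653.

Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Technical report, arXiv:1107.3806.

Huang, J.Z., Su, Y., 2021. Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. arXiv:2105.06367.

James, G.M., 2002. Generalized linear models with functional predictors. J. R. Stat. Soc. B 64, 411–432.

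Liu, X., Divani, A.A., Petersen, A., 2022. Truncated estimation in functional generalized linear regression models. Comput. Stat. Data Anal. 169, 107421.

Loh, P.-L., Wainwright, M.J., 2015. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. J. Mach. Learn. Res. 16, 559–616.

Müller, H.G., Stadtmüller, U., 2005. Generalized functional linear models. Ann. Stat. 33, 774–805.

van de Geer, S.A., 2007. On non-asymptotic bounds for estimation in generalized linear models with highly correlated design. arXiv:0709.0844.
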